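\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\textbf{Oracle Inference in Semiparametric Quantile Factor Models: The Sharp Growth Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many periods are needed to estimate the factor returns of a semiparametric quantile factor model as if the loading functions were known. With $N$ units, $T\asymp N^{\alpha}$ periods and loadings of smoothness $r$, the critical exponent is $\min\{1/2,(1-2r)_{+}/(4r)\}$. Above it, a new estimator has the oracle normal limit with no bias. Below it, no estimator is uniformly root-$N$ consistent. When $r>1/2$, $(\log N)^{5}$ periods suffice. The errors may be heavy-tailed, heterogeneous and weakly dependent in an unknown cross-sectional order.
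\end{abstract}

\section{Introduction}

Characteristic-based factor models explain many asset returns by a few latent factors whose loadings are unknown functions of observed attributes; see Connor, Hagmann and Linton (2012) and Fan, Liao and Wang (2016). Ma, Linton and Gao (2017), MLG below, introduced a quantile version that needs no moment conditions. Their main result, Theorem 1, compares the estimated factor return of a given period with the oracle estimator, that is, the quantile regression on the true loadings. The two have the same normal limit, apart from a bias of order at most
\[
\phi_{NT}=\sqrt{K/(NT)}+K^{3/2}N^{-3/4}\sqrt{\log NT}+K^{-r}.
\]
Here $K$ is the number of spline terms and $r>2$ is the smoothness of the loadings. However $K$ is chosen, this bound is $o(N^{-1/2})$ only if $r>3$ and $T\gg N^{1/(2r)}$. Every factor must also have a nonzero mean.

Later work has mainly enlarged the model. Chen (2022) and Chen, Dolado, Gonzalo and Pan (2025) apply principal components to period-by-period sieve quantile regressions. This allows short panels and more general loadings, and identifies the factors through second moments. The limit theory in Chen (2022) is for fixed $T$, independent cross-sections and an approximation exponent above one. Xu and Fan (2025) study single-index loadings. Quantile factor models without characteristics are treated by Chen, Dolado and Gonzalo (2021) and, under weak dependence, by Liu (2026). To our knowledge, the combinations of $N$, $T$ and $r$ that permit oracle inference have not been determined. We make three contributions.

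First, we construct an estimator whose bias is of second order in the loading error. It refines a pilot estimate of the loadings on successively finer partitions, using fresh periods at each step. The refinements enter the quantile score linearly, each with its own bandwidth. The construction borrows stochastic approximation from Robbins and Monro (1951), coarse-to-fine iteration from Bornemann and Deuflhard (1996), and density weights from Powell (1991). Fast remainder rates through undersmoothing and repeated sample splitting are an idea of Newey and Robins (2018). Higher-order influence functions serve a similar purpose (Robins et al., 2008), and Zhang, Liu and Zhang (2026) apply them to quantile treatment effects when the conditional density is H\"older continuous in the covariates. Here the error density may change arbitrarily between units and periods.

Second, we prove the oracle limit, with no bias term, for all $r>1/2$ and all $T\geq(\log N)^{5}$. For $0<r\leq1/2$ we prove it when $T\geq N^{\alpha}$ with $\alpha$ larger than
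\begin{equation}\label{astar}
\alpha^{*}(r)=\min\Big\{\frac12,\ \frac{(1-2r)_{+}}{4r}\Big\}.
\end{equation}
The factors may have mean zero. As in MLG, the errors may be dependent in both directions, and the estimator does not use the cross-sectional ordering.

Third, we show that (\ref{astar}) is sharp. If $T\asymp N^{\alpha}$ with $0<\alpha<\alpha^{*}(r)$, then no estimator is uniformly root-$N$ consistent, even with independent errors. The proof uses moment-matching priors, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

Section 2 sets out the model and Section 3 defines the estimator. Section 4 states the main theorems. Section 5 gives feasible tests, and Section 6 discusses what remains open. The proofs are in the Appendix.

\section{The model and identification}

We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For arrays with $N$ rows, let $\ip{V}{W}=N^{-1}\mathrm{trace}(V\tr W)$ and $\|V\|=\ip{V}{V}^{1/2}$. The largest absolute entry of $V$ is $\|V\|_{\infty}$, and its $j$th column is $V_j$. Products and functions of $N$-vectors are taken entrywise. Positive constants $c,C$ do not depend on $N$ or $T$. Limits are taken as $N\to\infty$, with $T=T_N$.

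Fix $\tau\in(0,1)$ and $J\geq1$. The model is
\begin{equation}
y_{it}=f_{ut}+\sum\nolimits_{j=1}^{J}g_{j}(X_{ji})f_{jt}+\varepsilon_{it},\qquad i\leq N,\ t\leq T.
\end{equation}
We observe $y_{it}$ and $X_i=(X_{1i},\ldots,X_{Ji})\tr\in[0,1]^{J}$. Each error has $\tau$th quantile zero given all characteristics $\mathbf{X}$ and all factor returns $\mathbf{F}$. Let $g$ be the $N\times J$ matrix with entries $g_j(X_{ji})$, and let $G=(1,g)$ have rows $G_i\tr$. Put $\varphi_t=(f_{1t},\ldots,f_{Jt})\tr$ and $f_t=(f_{ut},\varphi_t\tr)\tr$, so that $y_t=Gf_t+\varepsilon_t$.

\medskip
\textsc{Assumption A0}. \emph{For every $j$, $\ip{g_j}{1}=0$ and $\|g_j\|=1$.}
\medskip

This is the normalization imposed by MLG's algorithm. It leaves the joint sign of $g_j$ and $(f_{jt})_{t\leq T}$ free, so we state results up to these signs. Any convention that fixes them with a margin, such as positive factor means, may be added.

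\section{Estimation}

\subsection{Factor returns and characteristic-beta functions}

Let $\psi(u)=\tau-\mathbf{1}\{u<0\}$ and $\rho_\tau(u)=u\psi(u)$. Let $r\in(0,1]$ be a H\"older exponent of the loadings; for smoother loadings take $r=1$. Fix the period $t$ of interest and a large even integer $L$, and set
\[
\eta=1/(16L),\qquad n=\lceil(\log N)^{2}\rceil,\qquad\gamma=(\log N)^{-1/2}.
\]
If $T>N$, keep $N$ consecutive periods that include $t$, and reset $T=N$. Choose in advance $M=16L^{2}n+1$ \emph{blocks} of $m=\lfloor T/(5M)\rfloor$ consecutive periods, at distance at least $m$ from each other and from $t$.

For $1\leq l<L$, let $K_l$ be the least power of two with $K_l\geq N^{l/L}$, and divide $[0,1]$ into $K_l$ equal intervals. Units whose $j$th characteristics lie in the same interval form a \emph{cell} of level $l$. At level $L$, each unit is its own cell. Let $\Pi_{jl}$ replace each entry of an $N$-vector by its cell average, and let $P_lV=(\Pi_{1l}V_1,\ldots,\Pi_{Jl}V_J)$. The $P_l$ are nested orthogonal projections. The approximation error and the noise at level $l$ are measured by
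\[
a_l=N^{-rl/L}\ \ (l<L),\qquad a_L=0,\qquad\sigma_l=\{N^{l/L}/(NT)\}^{1/2}.
\]
Let $\bar l=L-1$ if $r>1/2$, and $\bar l=L$ otherwise. Let $l_0$ minimize $a_l+\sigma_l$ over $l\leq\bar l$, and put $\delta_{*}=N^{\eta}(a_{l_0}+\sigma_{l_0}+N^{-1/3})$.

We collect the identifying restrictions in a vector $\mathcal{C}(V)$. Its entries are $\ip{V_j}{1}$ and $\|V_j\|^{2}-1$ for $j\leq J$. If $r\leq1/2$, it also has the entries $\ip{Q_jV_j}{V_k}$ for $j\neq k$, where $Q_j=I-\Pi_{j,L/2}$. These fix the rotation of the loadings at level $L$.

The algorithm consists of \emph{sweeps}. Each takes a pilot $\wt g$ and an accuracy $\delta$ as input. The first sweep uses the pilot of Section 3.2 and $\delta=N^{-8\eta}$.

\medskip
1. Put $\wt G=(1,\wt g)$. For each period $s$, let $\wt f_s=(\wt f_{us},\wt\varphi_s\tr)\tr$ minimize $\sum_i\rho_\tau(y_{is}-\wt G_i\tr f)$, and let $\wt\varepsilon_s=y_s-\wt G\wt f_s$. For $l_0\leq l\leq\bar l$ and $v\in\mathbb{R}^N$, define
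\begin{gather*}
h_l=N^{4\eta}(\delta+\sigma_l\sigma_{\bar l}),\qquad
\wh p_{sl}=\frac{\mathbf{1}\{-h_l\leq\wt\varepsilon_s<h_l\}}{2h_l},\qquad
\wh\Lambda_{sl}=N^{-1}\wt G\tr\mathrm{diag}(\wh p_{sl})\wt G,\\
\wh\beta_{sl}(v)=\wh\Lambda_{sl}^{-1}N^{-1}\wt G\tr(\wh p_{sl}v),\qquad
\wh H_{sl}v=\wh p_{sl}\{v-\wt G\wh\beta_{sl}(v)\},
\end{gather*}
using a generalized inverse if needed. Let $D$ be the derivative of $\mathcal{C}$ at $\wt g$, and $D^{*}$ its adjoint.

2. Start from $N\times J$ matrices $U_{l_0}=\cdots=U_{\bar l}=0$, and let $U$ denote their current sum. For $l=l_0,\ldots,\bar l$ in turn, repeat $n$ times the update $U_l\leftarrow U_l+\gamma P_l\wh Z$, where
\begin{equation}\label{score}
\wh Z=\frac1m\sum_{s\in\mathcal{I}}\Big\{\psi(\wt\varepsilon_s)-\sum_{l'=l_0}^{l}\wh H_{sl'}(U_{l'}\wt\varphi_s)\Big\}\wt\varphi_s\tr-D^{*}\{\mathcal{C}(\wt g)+DU\}.
\end{equation}
Each update uses a block $\mathcal{I}$ that has not been used before.

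3. If $\delta>\delta_{*}$, begin a new sweep with pilot $\wt g+U_{l_0}$ and accuracy $\max(N^{-\eta/2}\delta,\delta_{*})$. Otherwise stop and report
\begin{equation}\label{est}
\wh g=\wt g+U,\qquad\wh f_t=\wt f_t-\sum\nolimits_{l=l_0}^{\bar l}\wh\beta_{tl}(U_l\wt\varphi_t).
\end{equation}

There are at most $16L$ sweeps, so $M$ blocks are enough. Only linear programs and weighted least squares fits are required.

The reason for the form of (\ref{score}) is as follows. An increment $U_l$ with $l>l_0$ has noise of size $\sigma_l$ in each cell, but its systematic part has size only $a_{l-1}$. Placing it inside $\psi$ would create a bias of order $\sigma_l^{2}$. Entering linearly, it creates a bias of order $h_la_{l-1}$ and an added variance of order $\sigma_l^{2}/h_l$. A bandwidth that grows with $l$ keeps both small.

\subsection{Initial estimators}

For each period $s$ in the first block, minimize $\sum_i\rho_\tau(y_{is}-\sum_jV_{ij})$ subject to $V=P_{L/2}V$ and $\|V\|_\infty\leq\log N$. Let $\wh v_{js}$ be the $j$th column of a minimizer, centered at its mean. For each $j$, let $s(j)$ maximize $\|\wh v_{js}\|$ over the block. The initial pilot is
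\begin{equation}\label{init}
\wt g_j=\Pi_{jl_1}\wh v_{j,s(j)}/\|\wh v_{j,s(j)}\|,\qquad l_1=\lceil1/r\rceil.
\end{equation}

\section{Asymptotic theory of the estimators}

Let $\mu$ be the average of the laws of $X_1,\ldots,X_N$. For a block $\mathcal{I}$, let $\Phi_{\mathcal{I}}=m^{-1}\sum_{s\in\mathcal{I}}\varphi_s\varphi_s\tr$. The model may change with $N$, subject to the following conditions.

\begin{enumerate}
\item[(C1)] For some ordering of the units, the errors are $\beta$-mixing given $(\mathbf{X},\mathbf{F})$ in the following sense. If two sets $S_1,S_2$ of pairs $(i,s)$ are at distance $k\geq1$, then the total variation distance between the joint law of the two groups of errors and the product of their two laws is at most $C(\#S_1+\#S_2)^{C}\exp(-ck)$. The sequence $(X_i)$ satisfies the same bound.

\item[(C2)] Given $(\mathbf{X},\mathbf{F})$, the error $\varepsilon_{is}$ has distribution function $F_{is}$ with $F_{is}(0)=\tau$. Its density is Lipschitz with constant $C$, and $p_{is}=F_{is}'(0)\geq c$.

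\item[(C3)] Each $g_j$ is obtained by centering and scaling, as in A0, a nonrandom function $g_j^{0}$ with $|g_j^0|\leq C$, $|g_j^{0}(x)-g_j^{0}(x')|\leq C|x-x'|^{r}$ and $\mathrm{var}_\mu\{g_j^{0}(x_j)\}\geq c$.

\item[(C4)] The measure $\mu$ has a density at most $C$ and marginal densities at least $c$. For all square integrable $v_j$, $\mathrm{var}_\mu\{\sum_jv_j(x_j)\}\geq c\sum_j\mathrm{var}_\mu\{v_j(x_j)\}$.

\item[(C5)] With probability tending to one, $\max_s|f_s|\leq C$ and the diagonal entries of every $\Phi_{\mathcal{I}}$ are at least $c$.

\item[(C6)] If $r\leq1/2$ and $J\geq2$, then the density of $\mu$ is Lipschitz with constant $C$ and, with probability tending to one, $\lambda_{\min}(\Phi_{\mathcal{I}})\geq c$ for every block.
\end{enumerate}

Conditions (C1) and (C2) are the conditional counterparts of MLG's mixing and density conditions. We weaken $\phi$-mixing to $\beta$-mixing and drop stationarity. No smoothness of $p_{is}$ in $X_i$ is assumed. The inequality in (C4) holds when the density of $\mu$ is bounded below (Stone, 1985); it corresponds to the eigenvalue bound for the spline design in MLG's Appendix. Their proofs also use bounded factors. By Chebyshev's inequality, (C5) holds for bounded, stationary, geometrically mixing factors with $\E f_{jt}^{2}>0$, since $M/m\to0$ when $T\geq(\log N)^5$. Condition (C6) is void in the smoothness range of MLG.

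Let $\Omega_{Nt}$ be the covariance matrix of $N^{-1/2}\sum_iG_i\psi(\varepsilon_{it})$ given $(\mathbf{X},\mathbf{F})$, and define
\begin{gather*}
\Lambda_{Nt}=N^{-1}\sum\nolimits_ip_{it}G_iG_i\tr,\qquad\Sigma_{Nt}=\Lambda_{Nt}^{-1}\Omega_{Nt}\Lambda_{Nt}^{-1},\\
\delta_{NT}=\min\{(NT)^{-r/(2r+1)},T^{-1/2}\},\qquad b_{NT}=\delta_{NT}^{2}+N^{-r}T^{-1}.
\end{gather*}
Let $\mathbf{S}=\mathrm{diag}(1,\mathrm{sgn}\ip{\wh g_1}{g_1},\ldots,\mathrm{sgn}\ip{\wh g_J}{g_J})$.

\begin{theorem}\label{main}
Suppose that A0 and (C1)--(C6) hold, and that $L$ is a fixed even integer exceeding a constant that depends only on $r$. Let $T\geq(\log N)^{5}$ if $r>1/2$, and $T\geq N^{1/L}$ if $r\leq1/2$. Then
\begin{equation}\label{expansion}
\mathbf{S}\wh f_t-f_t=\Lambda_{Nt}^{-1}\frac1N\sum_{i=1}^{N}G_i\psi(\varepsilon_{it})+O_p(N^{2/L}b_{NT})+o_p(N^{-1/2}).
\end{equation}
Suppose further that $\lambda_{\min}(\Omega_{Nt})\geq c$ with probability tending to one, and that either
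\[
\text{\emph{(i)} } r>1/2,\qquad\text{or}\qquad\text{\emph{(ii)} } r\leq1/2\text{ and }T\geq N^{\alpha}\text{ for some }\alpha>\alpha^{*}(r).
\]
If $L$ is large enough, depending only on $r$ and $\alpha$, then
\begin{equation}\label{clt}
\sqrt N\,\Sigma_{Nt}^{-1/2}(\mathbf{S}\wh f_t-f_t)\overset{\mathcal{D}}{\rightarrow}\mathcal{N}(0,I_{J+1}).
\end{equation}
\end{theorem}

The term $\delta_{NT}^{2}$ cannot be removed by any method.

\begin{theorem}\label{lower}
Let $0<r<1/2$ and $(\log N)^{5}\leq T\leq N^{1/2}$. There are families $\mathcal{P}_N$ of models satisfying A0 and (C1)--(C6) with common constants, such that for $j\in\{u,1\}$,
\[
\liminf_{N\to\infty}\ \inf_{\check f}\ \sup_{P\in\mathcal{P}_N}P\big\{|\check f-f_{jt}|\geq\delta_{NT}^{2}(\log N)^{-6}\big\}\geq\frac12 .
\]
The infimum is over all estimators. In these models the characteristics are independent and uniform, the errors are conditionally independent, and $f_{1t},\ldots,f_{Jt}$ are positive.
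\end{theorem}

\textbf{Remark 1:} Let $T\asymp N^{\alpha}$ with $\alpha>0$. Then $\delta_{NT}^{2}$ exceeds $N^{-1/2}$ by a power of $N$ exactly when $\alpha<\alpha^{*}(r)$. The two theorems therefore give the following picture.
\begin{center}
\begin{tabular}{lll}\hline
Smoothness & Oracle limit holds & Root-$N$ rate is impossible\\\hline
$r>1/2$ & $T\geq(\log N)^{5}$ & for no $\alpha>0$\\
$1/4<r\leq1/2$ & $\alpha>(1-2r)/(4r)$ & $\alpha<(1-2r)/(4r)$\\
$0<r\leq1/4$ & $\alpha>1/2$ & $\alpha<1/2$\\\hline
\end{tabular}
\end{center}

\textbf{Remark 2:} The bounds also match in part of the region below the threshold. If $r<1/2$ and $r(1-2r)\leq\alpha<\alpha^{*}(r)$, then $b_{NT}\asymp\delta_{NT}^{2}$. The minimax rate for $f_t$ is then $\delta_{NT}^{2}$, up to an arbitrarily small power of $N$.

\section{Covariance estimation and hypothesis testing for the factors}

As in MLG, standard errors require the ordering in (C1), although the estimator does not. Using the quantities from the last sweep, let $\wh\xi_i=\wt G_i\psi(\wt\varepsilon_{it})$ and
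\[
\wh\Omega=N^{-1}\sum\nolimits_{|i-i'|\leq n}\wh\xi_i\wh\xi_{i'}\tr,\qquad\wh\Sigma=\wh\Lambda_{tl_0}^{-1}\wh\Omega\wh\Lambda_{tl_0}^{-1}.
\]

\begin{theorem}\label{cov}
Under the conditions for (\ref{clt}), $|\mathbf{S}\wh\Sigma\mathbf{S}-\Sigma_{Nt}|=o_p(1)$. In particular, if $f_{jt}=0$, then $\sqrt N\wh f_{jt}/\wh\Sigma_{jj}^{1/2}$ converges in law to $\mathcal{N}(0,1)$.
\end{theorem}

\section{Conclusions and discussion}

Not knowing the loading functions has no first-order cost for the factor returns once $T$ exceeds $N^{\alpha^{*}(r)}$ by a power of $N$, and this exponent cannot be lowered. We have not treated the boundary $\alpha=\alpha^{*}(r)$, panels with fewer than $(\log N)^5$ periods, or adaptation to unknown $r$. We also make no claim to improve the $L_2$ rate for smooth loadings in MLG's Theorem 2. The tuning constants were chosen for the proofs, and a practical version would need far fewer blocks.

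\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $L$ is fixed and large, constants may depend on $L$, and $N$ is large. We may assume $T\leq N$, because $N^{2/L}b_{NN}=o(N^{-1/2})$. We write $a\lesssim b$ or $a=\tO(b)$ if $|a|\leq(\log N)^{C}b$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-A})$ for every $A$. Such bounds are always uniform in the indices and in the fixed test vectors, so polynomially many of them may be combined.

The tuning parameters satisfy $l_0\geq l_1$ and
\begin{equation}\label{tune}
\sigma_{\bar l}\leq N^{-8\eta},\quad a_{\bar l}\leq N^{-1/2-\eta},\quad\delta_{*}\leq N^{-8\eta},\quad\delta_{*}\leq2N^{9\eta}\delta_{NT}+N^{\eta-1/3}.
\end{equation}
The first two bounds follow from the definitions. Comparison with $l=L/2$ gives $a_{l_0}+\sigma_{l_0}\leq2N^{-r/4}$, which yields the third bound and $l_0\geq l_1$. For the fourth, compare with the least $l$ such that $N^{l/L}\geq\min\{(NT)^{1/(2r+1)},N\}$. This $l$ is at most $\bar l$, and $a_l+\sigma_l\leq2N^{8\eta}\delta_{NT}$.

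\begin{proposition}\label{pinit}
With probability tending to one, the pilot (\ref{init}) satisfies $\min_{\pm}\|\wt g_j\pm g_j\|_\infty\leq N^{-8\eta}$ for every $j$.
\end{proposition}

\subsection{Proof of Proposition \ref{pinit}}

\begin{lemma}\label{bern}
Condition on $(\mathbf{X},\mathbf{F})$ and let $x\geq1$. Consider at most $\exp(x)$ arrays $(\xi_{is})$, where $\xi_{is}$ is a function of $\varepsilon_{is}$, $|\xi_{is}|\leq b$ and $\sum\E\xi_{is}^{2}\leq v$. W.o.p., all of them satisfy
\[
\Big|\sum(\xi_{is}-\E\xi_{is})\Big|\lesssim\sqrt{xv}+xb.
\]
The same holds unconditionally for functions of $X_i$. These may be symmetric matrices of dimension $O(N)$, with $|\sum\E\xi_i^{2}|\leq v$.
\end{lemma}

\begin{proof}
Split the indices into at most $n^{2}$ classes by their residues modulo $n$. Apply (C1) while removing one index at a time. This shows that the law on each class is within $N^{C}\exp(-cn)$ of a product law in total variation.

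For independent, centered, symmetric $k\times k$ matrices with norms at most $b$ and $|\sum\E\xi^2|\leq v$, Bernstein's inequality states that $P(|\sum\xi|>u)\leq2k\exp\{-u^{2}/(2v+2bu/3)\}$ (Tropp, 2012, Theorem 1.4). Take $u=C\{\sqrt{(x+n)v}+(x+n)b\}$, use a union bound, and sum over the classes.
\end{proof}

\begin{lemma}\label{design}
W.o.p., the following hold for all $l<L$ and all $V=P_lV$.
\begin{enumerate}
\item[(a)] Each cell of level $l$ contains between $cN/K_l$ and $CN/K_l$ units.
\item[(b)] $\|v_0+\sum_jV_j\|^{2}\geq c\sum_j\|V_j-\ip{V_j}{1}\|^{2}$ for every constant $v_0$.
\item[(c)] $\|\mathcal{M}^{2L}V\|_\infty\leq C\|V\|$, where $(\mathcal{M}V)_j=\sum_{k\neq j}\Pi_{jl}V_k$.
\item[(d)] $\|g\|_\infty\leq C$, $\|g-P_lg\|_\infty\leq Ca_l$, $\lambda_{\min}(G\tr G/N)\geq c$ and $|\mathcal{C}(g)|\leq N^{-1/2-\eta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=K_l$. Let $z_i\in\mathbb{R}^{JK}$ list the interval indicators of $X_{1i},\ldots,X_{Ji}$, multiplied by $\sqrt K$. Put $\wh\Gamma=N^{-1}\sum_iz_iz_i\tr$ and $\Gamma=\E\wh\Gamma$. Since $|z_i|^{2}=JK$ and $|\Gamma|\leq C$, Lemma \ref{bern} gives $|\wh\Gamma-\Gamma|\lesssim\sqrt{K/N}$. Hence $|\wh\Gamma-\Gamma|\leq N^{-1/(3L)}$. The diagonal entries give (a).

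For (b), write $v_0+\sum_jV_j$ as a sum of step functions $v_j$, where $v_j$ differs from $V_j$ by a constant and $v_2,\ldots,v_J$ have $\mu$-mean zero. Let $\theta$ be the coefficient vector in the basis above. By (C4), $\theta\tr\Gamma\theta\geq c\sum_j\int v_j^{2}d\mu\geq c|\theta|^{2}$. Thus $\theta\tr\wh\Gamma\theta\geq c|\theta|^{2}\geq c\sum_j\|v_j\|^{2}$, which implies (b).

For (c), let $\wh\Gamma_{\circ}$ and $\Gamma_{\circ}$ be $\wh\Gamma$ and $\Gamma$ with their diagonal blocks set to zero, and let $Y=\wh\Gamma_{\circ}-\Gamma_{\circ}$. As a matrix acting on cell values, $\mathcal{M}$ lies entrywise between $0$ and $C\wh\Gamma_{\circ}$. The row sums of $\wh\Gamma_{\circ}$ are bounded by (a), and the entries of $\Gamma_{\circ}$ are at most $C/K$. Now
\[
\wh\Gamma_{\circ}^{2L}=Y^{2L}+\sum\nolimits_{k=0}^{2L-1}\wh\Gamma_{\circ}^{k}\,\Gamma_{\circ}\,Y^{2L-1-k},\qquad|Y|^{2L}\leq CN^{-2/3}.
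\]
So every entry of $\wh\Gamma_{\circ}^{2L}x$ is at most $CK^{-1/2}|x|$ in absolute value. If $x$ lists the absolute cell values of $V$, then $K^{-1/2}|x|\leq C\|V\|$. This proves (c).

For (d), the sample variance of $g_j^{0}$ is bounded below by (C3) and Lemma \ref{bern}. This gives the first two bounds. The third follows from (b), applied to multiples of $\Pi_{jl}g_j$, and A0.

By A0 it remains to bound $\ip{Q_jg_j^{0}}{g_k^{0}}$ for $j\neq k$ when $r\leq1/2$. Take $K=K_{L/2}\asymp\sqrt N$ and $\Pi=\Pi_{j,L/2}$. Let $u$ and $v$ be $g_j^{0}$ and $g_k^{0}$ minus their conditional means under $\mu$ given the interval containing $x_j$. Then $|u|\leq CK^{-r}$, $|v|\leq C$, and
\[
\ip{Q_jg_j^{0}}{g_k^{0}}=\ip{u}{v}-\ip{\Pi u}{\Pi v}.
\]
By (C6), $\E_\mu(g_k^{0}\mid x_j)$ is Lipschitz, so $|\int uv\,d\mu|\leq CK^{-r-1}$. Lemma \ref{bern} gives $\ip{u}{v}\lesssim K^{-r}N^{-1/2}$. The cell sums of $u$ and $v$ have mean zero. Hence $\|\Pi u\|_\infty\lesssim K^{-r}\sqrt{K/N}$ and $\|\Pi v\|_\infty\lesssim\sqrt{K/N}$. The total is $\tO(N^{-1/2-r/2})$.
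\end{proof}

Until the end of Section 7.2 we condition on $(\mathbf{X},\mathbf{F})$ in the event where Lemma \ref{design} and the bounds in (C5) and (C6) hold. The blocks and period $t$ are separated by $m\geq c(\log N)^{3}$ periods. By (C1), making them independent while keeping their individual laws changes probabilities by $o(1)$. We therefore treat them as independent.

\begin{proof}[Proof of Proposition \ref{pinit}]
The function $u\mapsto\rho_\tau(\varepsilon_{is}-u)-\rho_\tau(\varepsilon_{is})$ is $1$-Lipschitz and vanishes at zero. By (C2), its mean $\int_0^{u}\{F_{is}(x)-\tau\}dx$ is at least $cu^{2}/\log N$ for $|u|\leq C\log N$. Apply Lemma \ref{bern} to a grid of mesh $1/N$ for the $JK_{L/2}$ cell values. W.o.p., the average loss difference is within $\tO(N^{-1/4})$ of its mean, uniformly over the feasible set.

Some feasible fit is uniformly within $CN^{-r/2}$ of $Gf_s$. The minimizing fit therefore has squared distance $\tO(N^{-r/4})$ from $Gf_s$. By Lemma \ref{design}(b), $\|\wh v_{js}-f_{js}g_j\|\lesssim N^{-r/8}$. By (C5), $|f_{j,s(j)}|\geq c$. Lemma \ref{design}(a) and (d) now give
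\[
\min_{\pm}\|\wt g_j\pm g_j\|_\infty\lesssim K_{l_1}^{1/2}N^{-r/8}+a_{l_1}\lesssim N^{-1/L}=N^{-16\eta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Condition on the first block, and change the signs of the true loadings and factors to match the initial pilot. We study one sweep, conditionally on all earlier ones, under the hypothesis
\begin{equation}\label{hyp}
\wt g=P_{l_0}\wt g,\qquad\|g-\wt g\|_\infty\leq\delta,\qquad\delta_{*}\leq\delta\leq N^{-8\eta}.
\end{equation}
Put $d=g-\wt g$, $\nu=\delta^{2}+N^{-1/2-\eta}$ and $\zeta_l=\delta+\sigma_l$. By (\ref{tune}), for $l_0\leq l,l'\leq\bar l$,
\begin{equation}\label{band}
(Nh_l)^{-1/2}\leq h_l,\qquad\max\Big\{h_l,\ \frac{\delta}{h_l},\ \frac{\zeta_l^{2}}{h_l},\ \frac{\zeta_l\sigma_{l'}}{h_l}\Big\}\leq2N^{-4\eta}.
\end{equation}

Define $\Lambda_s$, $\beta_s$ and $H_s$ as in step 1 of the algorithm, with $p_s=(p_{is})_{i\leq N}$ in place of $\wh p_{sl}$. A Lipschitz density is bounded, so the eigenvalues of $\Lambda_s$ lie in $[c,C]$. The operator $H_s$ is symmetric and is bounded in both $\|\cdot\|$ and $\|\cdot\|_\infty$. Also set
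\begin{gather*}
\chi_s=\Lambda_s^{-1}N^{-1}\wt G\tr\psi(\varepsilon_s),\qquad\xi_s=\psi(\varepsilon_s)-p_s(\wt G\chi_s),\\
f_s^{*}=f_s+\beta_s(d\varphi_s),\qquad\Delta_s^{*}=Gf_s-\wt Gf_s^{*}.
\end{gather*}
The last two quantities are nonrandom, $\|\Delta_s^*\|_\infty\leq C\delta$, and $p_s\Delta_s^{*}=H_s(d\varphi_s)$.

\begin{lemma}\label{period}
Let $s$ be a period of the sweep or $s=t$, and let $w$ be nonrandom with $\|w\|_\infty\leq1$. There are nonrandom vectors $\bar p_{sl}$, not depending on $w$, with $\|\bar p_{sl}-p_s\|_\infty\leq Ch_l$, such that w.o.p.:
\begin{enumerate}
\item[(a)] $\chi_s\lesssim N^{-1/2}$ and $\wt f_s=f_s^{*}+\chi_s+\tO(\nu)$; in particular, $|\wt f_s-f_s|\leq C\delta$;
\item[(b)] $\ip{w}{\psi(\wt\varepsilon_s)-\xi_s-H_s(d\varphi_s)}\lesssim\nu$;
\item[(c)] $\ip{w}{\wh p_{sl}-\bar p_{sl}}\lesssim(Nh_l)^{-1/2}+\delta^{2}$;
\item[(d)] $\ip{w}{\wh p_{sl}-p_s}$, $\wh\Lambda_{sl}-\Lambda_s$ and $\wh\beta_{sl}(w)-\beta_s(w)$ are all $\tO(h_l)$.
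\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta(f)=Gf_s-\wt Gf=d\varphi_s-\wt G(f-f_s)$, and let $F_s$ apply $F_{is}$ to the $i$th entry of a vector. Fix a large constant $C_1$. We claim that w.o.p., uniformly over $|f-f_s|\leq C_1\delta$ and $x\in\{0,\pm h_l\}$,
\begin{equation}\label{modulus}
\ip{w}{\psi(\varepsilon_s+\Delta(f)+x)-\psi(\varepsilon_s)}=\ip{w}{\tau-F_s(-\Delta(f)-x)}+\tO\big(\sqrt{(\delta+|x|)/N}\big).
\end{equation}
The summands have second moments at most $C(\delta+|x|)$, so Lemma \ref{bern} gives the claim on a grid of mesh $1/N$. Moving from a grid point $f$ to a point within $C/N$ changes the $i$th summand by at most $\mathbf{1}\{|\varepsilon_{is}+\Delta_i(f)+x|\leq C/N\}$. These indicators average to $\tO(1/N)$ by Lemma \ref{bern}, and the means change by $O(1/N)$. This proves (\ref{modulus}). For $x=0$, its right side is $\ip{w}{p_s\Delta(f)}+\tO(\nu)$.

Lemma \ref{bern} gives the bound on $\chi_s$. Taking the columns of $\wt G$ as test vectors yields
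\[
-N^{-1}\wt G\tr\psi(y_s-\wt Gf)=\Lambda_s(f-f_s^{*}-\chi_s)+\tO(\nu).
\]
The left side is a subgradient of the convex objective, divided by $N$. It points strictly outward on a sphere of radius $(\log N)^{C}\nu$ about $f_s^{*}+\chi_s$. Every minimizer therefore lies inside that sphere, which proves (a). Substituting $f=\wt f_s$ and $x=0$ in (\ref{modulus}) proves (b).

Next subtract the cases $x=h_l$ and $x=-h_l$, and divide by $2h_l$. This gives $\ip{w}{\wh p_{sl}}=\ip{w}{q(\Delta(\wt f_s))}+\tO((Nh_l)^{-1/2})$, where
\[
q(\Delta)=\{F_s(h_l-\Delta)-F_s(-h_l-\Delta)\}/(2h_l).
\]
The map $q$ is entrywise Lipschitz by (C2), and $\|\Delta(\wt f_s)-\Delta_s^{*}\|_\infty\lesssim\delta^{2}+N^{-1/2}$. So (c) holds with $\bar p_{sl}=q(\Delta_s^{*})$. Part (d) follows from (c) and (\ref{band}), using products of $w$ and columns of $\wt G$ as test vectors.
\end{proof}

For a block $\mathcal{I}$, define the nonrandom symmetric operators
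\[
B_{\mathcal{I}}V=\frac1m\sum_{s\in\mathcal{I}}H_s(V\varphi_s)\varphi_s\tr+D^{*}DV,\qquad A_{\mathcal{I}}=P_l(I-\gamma B_{\mathcal{I}})P_l.
\]
The entries of $DV$ are inner products of $V$ with bounded arrays. Hence $B_{\mathcal{I}}$ is bounded in both $\|\cdot\|$ and $\|\cdot\|_\infty$.

\begin{lemma}\label{stable}
Fix $l_0\leq l\leq\bar l$, and let $A$ be any product of $k$ operators $A_{\mathcal{I}}$. Then
\[
\|AV\|\leq(1-c\gamma)^{k}\|V\|,\qquad\|AV\|_\infty\leq C\|V\|_\infty.
\]
If $k=n$, then $\|AV\|_\infty\leq N^{-2}\|V\|_\infty$.
\end{lemma}

\begin{proof}
We first show that $\ip{V}{B_{\mathcal{I}}V}\geq c\|V\|^{2}$ for $V=P_lV$. By the definition of $H_s$,
\begin{equation}\label{form}
\ip{V}{B_{\mathcal{I}}V}\geq\frac cm\sum_{s\in\mathcal{I}}\min_b\|V\varphi_s-\wt Gb\|^{2}+|DV|^{2}.
\end{equation}
In either term, replacing $\wt g$ by $g$ or by $P_lg$ changes the value by $o(\|V\|^{2})$.

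Let $l<L$. By Lemma \ref{design}(b) and (C5), the first term is at least $c\sum_j\mathrm{dist}^{2}(V_j,\mathrm{span}\{1,g_j\})$, up to such an error. The second controls $\ip{V_j}{1}$ and $\ip{V_j}{g_j}$. This gives the bound.

Let $l=L$. By (C5) and (C6), the first term is at least $c\sum_j\mathrm{dist}^{2}(V_j,\mathrm{span}\,G)-o(\|V\|^2)$. Since $D$ is bounded, it suffices to show that $|DV|\geq c\|V\|$ when $V_j=\theta_{j0}+\sum_k\theta_{jk}g_k$. Because $\|Q_jg_j\|=o(1)$, the entry of $DV$ for a pair $j\neq k$ equals
\[
\sum\nolimits_{k'\neq j}\theta_{jk'}\ip{Q_jg_{k'}}{Q_jg_k}+o(\|V\|).
\]
By Lemma \ref{design}(b) and (d) at level $L/2$, the Gram matrix of $(Q_jg_k)_{k\neq j}$ has eigenvalues at least $c$. These entries of $DV$ therefore control $\theta_{jk}$ for $k\notin\{0,j\}$. The remaining entries then control $\theta_{j0}$ and $\theta_{jj}$.

Since $\gamma\to0$, the first assertion follows. So does the last, because $\|\cdot\|_\infty\leq\sqrt N\|\cdot\|$ and $\gamma n\geq(\log N)^{3/2}$.

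For the second assertion, let $\|V\|_\infty\leq1$. Let $V^{(0)}=P_lV$, and let $V^{(k)}$ be the successive images, so that $\|V^{(k)}\|\leq\sqrt J$. For any $W$, the $i$th row of $B_{\mathcal{I}}W$ is the $i$th row of $W$ multiplied by $\Psi_i=m^{-1}\sum_{s\in\mathcal{I}}p_{is}\varphi_s\varphi_s\tr$, plus a term bounded by $C\|W\|$.

If $l=L$, the eigenvalues of $\Psi_i$ lie in $[c,C]$. The Euclidean norm $x_k$ of any row of $V^{(k)}$ then satisfies $x_k\leq(1-c\gamma)x_{k-1}+C\gamma$, so it stays bounded.

If $l<L$, the diagonal entries of $\Psi_i$ lie in $[c,C]$. Let $Y^{(k)}$ be the array of absolute values of $V^{(k)}$. Entrywise,
\[
Y^{(k)}\leq(1-c\gamma)Y^{(k-1)}+C\gamma\mathcal{M}Y^{(k-1)}+C\gamma.
\]
Apply the nonnegative operator $\mathcal{M}^{q}$ and sum the geometric series. With $z_q=\sup_k\|\mathcal{M}^{q}Y^{(k)}\|_\infty$, this gives $z_q\leq C(1+z_{q+1})$ for $q<2L$. Lemma \ref{design}(c) gives $z_{2L}\leq C$. Hence $z_0\leq C$.
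\end{proof}

Let $e=d-U$ be the current error, and define $R$ by $\wh Z=B_{\mathcal{I}}e+R$. Since $\mathcal{C}$ is quadratic, $\mathcal{C}(\wt g)+Dd=\mathcal{C}(g)+O(\delta^{2})=O(\nu)$. Therefore, up to an array with entries $O(\nu)$,
\begin{equation}\label{rem}
\begin{split}
R={}&\frac1m\sum_{s\in\mathcal{I}}\big\{\psi(\wt\varepsilon_s)\wt\varphi_s\tr-H_s(d\varphi_s)\varphi_s\tr\big\}\\
&-\sum_{l'\leq l}\frac1m\sum_{s\in\mathcal{I}}\big\{\wh H_{sl'}(U_{l'}\wt\varphi_s)\wt\varphi_s\tr-H_s(U_{l'}\varphi_s)\varphi_s\tr\big\}.
\end{split}
\end{equation}
Number the updates within level $l$ by $k=1,\ldots,n$, and write $A_k,B_k,R_k$ accordingly. Let $e^{(k)}$ be the error after update $k$. We have $(I-P_l)e^{(k)}=(I-P_l)g$ and $U_l=e^{(0)}-e^{(k)}$. Iterating the update gives
\begin{equation}\label{unroll}
e^{(k)}=(I-P_l)g+A_k\cdots A_1e^{(0)}-\gamma\sum_{k'=1}^{k}A_k\cdots A_{k'+1}P_l\{B_{k'}(I-P_l)g+R_{k'}\}.
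\end{equation}

\begin{lemma}\label{point}
Under (\ref{hyp}), w.o.p.\ $\|U_l\|_\infty\leq N^{\eta}\zeta_l$ for all $l$ throughout the sweep, and the final $U_{l_0}$ satisfies $\|d-U_{l_0}\|_\infty\leq N^{-\eta/2}\delta$.
\end{lemma}

\begin{proof}
Consider an update at level $l$. Condition on the earlier blocks, and suppose that the first bound has held so far. We show that w.o.p.
\begin{equation}\label{Rsup}
\|P_lR\|_\infty\lesssim\sigma_l+N^{-\eta}\delta.
\end{equation}
Fix a column $j$ and a cell $\mathcal{A}$. Let $\av$ denote the average over $(i,s)\in\mathcal{A}\times\mathcal{I}$, and note that $1/(m\,\#\mathcal{A})\lesssim\sigma_l^{2}$. By Lemma \ref{bern}, an average of terms bounded by $b$, with second moments at most $v$, is within $\tO(\sigma_l\sqrt v+\sigma_l^{2}b)$ of its mean. In particular, indicators of probability at most $x$ average to $\tO(x+\sigma_l^{2})$.

Consider the first line of (\ref{rem}). By Lemma \ref{period}(a), there is a nonrandom $x\lesssim\delta^{2}+N^{-1/2}$ such that
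\[
|\wt f_{js}\psi(\wt\varepsilon_{is})-f_{js}^{*}\psi(\varepsilon_{is}+\Delta_{is}^{*})|\leq x+C\,\mathbf{1}\{|\varepsilon_{is}+\Delta_{is}^{*}|\leq x\}.
\]
Moreover, $f_{js}^{*}\E\psi(\varepsilon_{is}+\Delta_{is}^{*})=f_{js}p_{is}\Delta_{is}^{*}+O(\delta^{2})$. The first line thus contributes $\tO(\sigma_l+\delta^{2}+N^{-1/2})$, which is within (\ref{Rsup}).

For the second line, let $v$ be the $k$th column of $U_{l'}$ and let $h=h_{l'}$. Write $\wh p_{is}$ for the entries of $\wh p_{sl'}$, and put $v_{is}^{*}=f_{js}f_{ks}\{v_i-\wt G_i\tr\beta_s(v)\}$. By Lemma \ref{period}(a) and (d),
\[
\wt f_{js}\wt f_{ks}(\wh H_{sl'}v)_i-f_{js}f_{ks}(H_sv)_i=(\wh p_{is}-p_{is})v_{is}^{*}+\wh p_{is}\,\tO(h\|v\|_\infty).
\]
Let $p_{is}^{\circ}=\mathbf{1}\{-h\leq\varepsilon_{is}<h\}/(2h)$. It has mean $p_{is}+O(h)$ and second moment $O(1/h)$. Also
\[
|\wh p_{is}-p_{is}^{\circ}|\leq(2h)^{-1}\mathbf{1}\big\{\big||\varepsilon_{is}|-h\big|\leq C\delta\big\},
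\]
so $\av|\wh p-p^{\circ}|\lesssim(\delta+\sigma_l^{2})/h$ and $\av\wh p\lesssim1+\sigma_l^2/h$. Since $\|v\|_\infty\leq N^{\eta}\zeta_{l'}$, (\ref{band}) bounds the contribution of $v$ by
\[
\tO\Big(\|v\|_\infty\Big\{h+\frac\delta h+\frac{\sigma_l}{\sqrt h}+\frac{\sigma_l^{2}}h\Big\}\Big)\lesssim N^{-\eta}\zeta_l.
\]
This proves (\ref{Rsup}), with a logarithmic factor that is the same at every update.

Now (\ref{unroll}) and Lemma \ref{stable} give
\[
\|e^{(k)}\|_\infty\leq C\|e^{(0)}\|_\infty+\tO(a_l+\sigma_l+N^{-\eta}\delta).
\]
There are at most $L$ levels, $a_l\leq\delta$, and $\zeta_l$ increases with $l$. Hence $\|e^{(k)}\|_\infty\lesssim\zeta_l$ and $\|U_l\|_\infty\lesssim\zeta_l$. The first bound therefore holds after this update too, and induction proves it throughout.

At the end of level $l_0$, the constant multiplying $\|e^{(0)}\|_\infty$ may be replaced by $N^{-2}$. Since $a_{l_0}+\sigma_{l_0}\leq N^{-\eta}\delta$, we get $\|d-U_{l_0}\|_\infty\lesssim N^{-\eta}\delta$.
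\end{proof}

By Proposition \ref{pinit} and Lemma \ref{point}, (\ref{hyp}) holds in every sweep with probability tending to one. We now turn to the last sweep, where $\delta=\delta_{*}$.

Let $\mathcal{E}$ be the event on which Lemma \ref{point} holds, together with the bounds $|\wt f_s-f_s|\leq C\delta$ and $\wh\Lambda_{sl}-\Lambda_s\lesssim h_l$ for all periods of the sweep and for $s=t$. For a random array $V$, define the seminorm
\[
[V]=\sup\big\{\E(|\ip{W}{V}|\mathbf{1}_{\mathcal{E}}):\ W\text{ nonrandom},\ \|W\|_\infty\leq1\big\}.
\]
A nonrandom operator is bounded in $[\cdot]$ if its adjoint is bounded in $\|\cdot\|_\infty$. The adjoint of a product in Lemma \ref{stable} is another such product, so that lemma applies. Multiplying $V$ by a random scalar bounded by $b$ on $\mathcal{E}$ multiplies $[V]$ by at most $b$. Finally, all arrays below are bounded by a power of $N$ on $\mathcal{E}$. A bound that holds w.o.p.\ for each $W$ therefore gives the same bound in $[\cdot]$.

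\begin{lemma}\label{weak}
Let $v$ be a column of $U_l$ at some stage of the sweep, and let $s$ be a period of a later update or $s=t$. Then
\begin{equation}\label{Hweak}
\E\big(|\wh\beta_{sl}(v)-\beta_s(v)|\mathbf{1}_{\mathcal{E}}\big)+[(\wh H_{sl}-H_s)v]\lesssim h_l[v]+\nu.
\end{equation}
At each update of level $l$, with $\Xi=m^{-1}\sum_{s\in\mathcal{I}}\xi_s\varphi_s\tr$ and any nonrandom $W$,
\begin{equation}\label{Rweak}
\E|\ip{W}{\Xi}|\leq C\|W\|(Nm)^{-1/2},\qquad[R-\Xi]\lesssim\nu+\sum\nolimits_{l'\leq l}h_{l'}[U_{l'}].
\end{equation}
\end{lemma}

\begin{proof}
The vector $v$ is independent of period $s$. Condition on it, suppose that $\|v\|_\infty\leq N^{\eta}\zeta_l$, and apply Lemma \ref{period}(c) to $wv$. By (\ref{band}),
\[
\ip{w}{(\wh p_{sl}-\bar p_{sl})v}\lesssim N^{\eta}\zeta_l\{(Nh_l)^{-1/2}+\delta^{2}\}\lesssim\nu.
\]
Because $\bar p_{sl}-p_s$ is nonrandom, $[(\bar p_{sl}-p_s)v]\leq Ch_l[v]$. Thus $[(\wh p_{sl}-p_s)v]\lesssim h_l[v]+\nu$. Omitting subscripts, we have the identities
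\begin{align*}
\wh\beta(v)-\beta(v)&=\wh\Lambda^{-1}N^{-1}\wt G\tr\{(\wh p-p)v\}+(\wh\Lambda^{-1}-\Lambda^{-1})N^{-1}\wt G\tr(pv),\\
(\wh H-H)v&=(\wh p-p)v-(\wh p-p)\{\wt G\wh\beta(v)\}-p\,\wt G\{\wh\beta(v)-\beta(v)\}.
\end{align*}
The first bounds the first term of (\ref{Hweak}) and shows that $\E(|\wh\beta(v)|\mathbf{1}_{\mathcal{E}})\lesssim[v]+\nu$. The second then gives the rest of (\ref{Hweak}), with Lemma \ref{period}(d) applied to its middle term.

Next, $\ip{w}{\xi_s}=\ip{w-\wt G\beta_s(w)}{\psi(\varepsilon_s)}$. The variables $\psi(\varepsilon_{is})$ are centered, and by (C1) their covariance matrix has bounded absolute row sums. This proves the first bound in (\ref{Rweak}), and likewise $[\xi_s]\leq CN^{-1/2}$.

Lemma \ref{period}(b) now gives $[\psi(\wt\varepsilon_s)]\lesssim\delta$, and (\ref{Hweak}) gives $[\wh H_{sl}v]\lesssim[v]+\nu$. So replacing $\wt\varphi_s$ by $\varphi_s$ in (\ref{rem}) costs $\tO(\nu+\delta\sum_{l'}[U_{l'}])$, and $\delta\leq h_{l'}$. After this replacement, Lemma \ref{period}(b) and (\ref{Hweak}) give the second bound in (\ref{Rweak}).
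\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathsf{u}_l$ be the largest value of $[U_l]$ during the last sweep, and let $\mathsf{e}_l$ be the value of $[e]$ at the end of level $l$. Put
\[
\mathsf{e}_{l_0-1}=[d]\leq J\delta,\qquad\omega_{l_0-1}=\nu,\qquad\omega_l=\omega_{l-1}+h_l\mathsf{u}_l.
\]
Apply $[\cdot]$ to (\ref{unroll}). By Lemmas \ref{stable} and \ref{weak}, the terms $\Xi$ contribute at most $C\gamma\sum_{k\geq0}(1-c\gamma)^{k}(Nm)^{-1/2}\leq C(Nm)^{-1/2}$. The same lemmas bound the other terms, and we obtain
\begin{equation}\label{rec}
\mathsf{u}_l\lesssim\mathsf{e}_{l-1}+N^{-1/2}+a_l+\omega_l,\qquad\mathsf{e}_l\leq C(Nm)^{-1/2}+\tO(a_l+\omega_l).
\end{equation}
Multiply the first bound by $h_l\leq2N^{-4\eta}$. The resulting multiple of $\omega_l$ can be absorbed, which gives $\omega_l\lesssim\omega_{l-1}+h_l(\mathsf{e}_{l-1}+a_l)$. Use the second bound for $\mathsf{e}_{l-1}$ when $l>l_0$. Induction over the levels yields
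\[
\omega_{\bar l}\lesssim\nu+h_{l_0}\delta+\max_{l_0<l\leq\bar l}h_la_{l-1}\lesssim\nu+N^{4\eta}\delta^{2}+N^{12\eta}\sigma_{\bar l}\max_{l_0\leq l<\bar l}\sigma_la_l,
\]
where an empty maximum is zero.

For $l<L$ we have $\sigma_la_l=N^{(1/2-r)l/L}(NT)^{-1/2}$. If $r>1/2$, this decreases in $l$, so the last maximum is at most $\delta^{2}$. If $r\leq1/2$, it is at most $N^{-r}T^{-1/2}$, while $\sigma_{\bar l}=T^{-1/2}$. Since $\delta=\delta_*$, (\ref{tune}) gives in both cases
\[
\omega_{\bar l}+a_{\bar l}\lesssim N^{30\eta}b_{NT}+N^{-1/2-\eta}.
\]

By (\ref{est}), Lemma \ref{period}(a) and (\ref{Hweak}),
\[
\E\big\{|\wh f_t-f_t-\chi_t-\beta_t(e\varphi_t)|\mathbf{1}_{\mathcal{E}}\big\}\lesssim\omega_{\bar l},\qquad\E\big\{|\beta_t(e\varphi_t)|\mathbf{1}_{\mathcal{E}}\big\}\leq C\mathsf{e}_{\bar l}.
\]
By Lemma \ref{bern}, replacing $\wt G$ by $G$ in $\chi_t$ costs $\tO(\delta N^{-1/2})$. On $\mathcal{E}$ we have $\|\wh g-g\|_\infty=o(1)$, so $\mathbf{S}$ undoes the sign changes made at the outset. Now use (\ref{rec}), $m\to\infty$ and $32\eta=2/L$ to obtain (\ref{expansion}).

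In case (i), $b_{NT}\leq N^{-2r/(2r+1)}+N^{-r}$, and both exponents exceed $1/2$. In case (ii), $\alpha>\alpha^{*}(r)\geq1/2-r$, so again $b_{NT}=O(N^{-1/2-c'})$ for some $c'>0$ depending only on $r$ and $\alpha$. For large $L$, the remainder in (\ref{expansion}) is thus $o_p(N^{-1/2})$.

Finally, split $N^{-1/2}\sum_iG_i\psi(\varepsilon_{it})$ into alternating runs of $\lfloor N^{1/4}\rfloor$ and $n$ units, in the ordering of (C1). The short runs together have variance $o(1)$. The sums over the long runs are bounded by $CN^{-1/4}$, their cross-covariances total $o(1)$, and their joint law is within $o(1)$ of a product law. Lindeberg's theorem gives (\ref{clt}).
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
\emph{The models.} Choose a small $z_0>0$ and a distribution function $F_0$ with a Lipschitz density such that $F_0(z)=\tau+z+z_{+}^{2}$ for $|z|\leq z_0$. Let $\varrho$ be smooth, supported in $(-z_0,z_0)$, and equal to one near zero. For small $|v|$, $F_v=F_0-v\varrho$ is a distribution function with a uniformly Lipschitz density. Its $\tau$th quantile $q(v)$ solves $q+q_{+}^{2}=v$. Hence $q$ is $1$-Lipschitz and
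\begin{equation}\label{quant}
q(v)=v-v_{+}^{2}+O(|v|^{3}).
\end{equation}

Let $K=\lceil\min\{(NT)^{1/(2r+1)},N\}\rceil$ and $\kappa=\delta_{NT}/\log N$. Since $r<1/2$ and $T\leq N^{1/2}$,
\begin{equation}\label{kap}
\kappa\leq CK^{-r}\leq N^{-c},\qquad\kappa^{2}NT/K\leq(\log N)^{-2},\qquad K\kappa^{2}\geq N^{c}.
\end{equation}
Divide $[1/2,1]$ into $K$ equal intervals. Let $w_k$ be the symmetric tent function of height one on the $k$th interval, and let $w=\sum_kw_k$. For $u\in[-1,1]^{K}$, put $v_u=\kappa\sum_ku_kw_k$.

Take the $X_i$ uniform on $[0,1]^{J}$ and the $\theta_s$ uniform on $[1,2]^{J}$, all independent. Given these, draw the $z_{is}$ independently from $F_{v_u(X_{1i})}$, and set
\[
y_{is}=\sum\nolimits_j\theta_{js}X_{ji}+\theta_{1s}z_{is}.
\]
This is our model with $g_1^{0}(x)=x+q(v_u(x))$ and $g_j^{0}(x)=x$ for $j\geq2$. The factors are
\[
f_{us}=\sum\nolimits_j\theta_{js}\ip{g_j^{0}}{1},\qquad f_{js}=\theta_{js}\|g_j^{0}-\ip{g_j^{0}}{1}\|.
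\]
Condition (C3) holds because $|v_u(x)-v_u(x')|\leq\kappa\min(2,4K|x-x'|)$ and $\kappa\leq CK^{-r}$. Conditions (C5) and (C6) follow from Chebyshev's inequality, and the others hold by construction. Let $\mathcal{P}_N$ consist of these models.

Let $x^{c}$ be the centered vector of the $X_{1i}$. With probability tending to one, each of the $K$ intervals contains at most $C(N/K)\log N$ units, $\ip{w^{2}}{1}\geq c$, and $\ip{w^{2}}{x^{c}}\geq c$. Condition on such a design and on $(\theta_s)$, and reveal $(\theta_s)$ to the estimator.

\emph{The priors.} Let $\ell=\lceil\log N\rceil$, and let $Y$ be binomial with parameters $2\ell+1$ and $1/2$. Let $\pi_0$ and $\pi_1$ be the laws of $(\ell-Y)/(2\ell+1)$ given that $Y$ is even and odd, respectively. A difference of order $2\ell+1$ annihilates polynomials of lower degree, so $\pi_0$ and $\pi_1$ share their first $2\ell$ moments. On the other hand, reading off the coefficient of $z^{\ell}$ in $(1-z)^{2\ell+1}\sum_{k}k^{2}z^{k}=z(1+z)(1-z)^{2\ell-2}$ gives
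\[
\sum_k(-1)^{k}\binom{2\ell+1}{k}(\ell-k)_{+}^{2}=\frac{(-1)^{\ell-1}}{\ell}\binom{2\ell-2}{\ell-1}.
\]
By Stirling's formula, $|\int u_{+}^{2}\,d(\pi_0-\pi_1)|\geq c\ell^{-7/2}$. Under prior $a\in\{0,1\}$, draw $u_1,\ldots,u_K$ independently from $\pi_a$.

\emph{The two mixtures are close.} The likelihood ratio of the data in interval $k$, relative to $u_k=0$, is $\prod(1+u_k\lambda_{is})$, where $\lambda_{is}=-\kappa w_k(X_{1i})\varrho'(z_{is})/F_0'(z_{is})$. Under $u_k=0$, the $\lambda_{is}$ are independent and centered. By (\ref{kap}), their variances sum to at most $C/\log N\leq1$.

Expand the product and integrate against $\pi_0-\pi_1$. Terms of degree at most $2\ell$ vanish, and the other terms are orthogonal. The squared $L_2$ norm of the result is therefore at most $4\sum_{k>2\ell}1/k!\leq8/(2\ell+1)!$. The intervals are independent under both priors. So the total variation distance between the two mixtures is at most $K\{8/(2\ell+1)!\}^{1/2}=o(1)$.

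\emph{The factors are separated.} Let $\mathbf{q}$ be the vector with entries $q(v_u(X_{1i}))$, and let $m_1,m_2$ be the common first two moments of the priors. Put $\Delta=\kappa^{2}\ell^{-7/2}$. For a fixed bounded vector $b$, the prior standard deviation of $\ip{b}{\mathbf{q}}$ is $O(\kappa\sqrt{\log N/K})$. By (\ref{kap}), both this and $\kappa^{3}$ are $o(\Delta)$. Thus (\ref{quant}) gives, under prior $a$,
\[
\ip{b}{\mathbf{q}}=\kappa m_1\ip{b}{w}-\kappa^{2}\ip{b}{w^{2}}\int u_{+}^{2}\,d\pi_a+o_p(\Delta).
\]
In the same way, $\|\mathbf{q}\|^{2}-\ip{\mathbf{q}}{1}^{2}=\kappa^{2}\{m_2\|w\|^{2}-m_1^{2}\ip{w}{1}^{2}\}+o_p(\Delta)$ under both priors.

Now $f_{ut}$ is a known number plus $\theta_{1t}\ip{1}{\mathbf{q}}$, and
\[
(f_{1t}/\theta_{1t})^{2}=\|x^{c}\|^{2}+2\ip{x^{c}}{\mathbf{q}}+\|\mathbf{q}\|^{2}-\ip{\mathbf{q}}{1}^{2}.
\]
So under each prior, $f_{jt}$ lies within $o_p(\Delta)$ of a known number, for $j\in\{u,1\}$. The numbers for the two priors differ by at least $c\Delta$. Since $\delta_{NT}^{2}(\log N)^{-6}=o(\Delta)$, choosing the number nearer to $\check f$ identifies the prior whenever $\check f$ has the stated accuracy, apart from an event of probability $o(1)$. The two error probabilities of any test sum to at least $1-o(1)$. Averaging over the design and $(\theta_s)$ proves the theorem.
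\end{proof}

\subsection{Proof of Theorem \ref{cov}}

\begin{proof}
Use the conditioning and signs of Section 7.2. Lemma \ref{period}(d) and (\ref{hyp}) give $\wh\Lambda_{tl_0}-\Lambda_{Nt}=o_p(1)$. Next,
\[
|\wh\xi_i-G_i\psi(\varepsilon_{it})|\leq C\delta+C\,\mathbf{1}\{|\varepsilon_{it}|\leq C\delta\}.
\]
So replacing $\wh\xi_i$ by $G_i\psi(\varepsilon_{it})$ changes $\wh\Omega$ by $O_p(n\delta)=o_p(1)$. By (C1), the resulting matrix has mean $\Omega_{Nt}+o(1)$. It is an average of $N$ terms bounded by $Cn$, and terms more than $3n$ apart have covariance $O(1/N)$. Its entries therefore have variance $O(n^{3}/N)$. This proves consistency, and the limit of the test statistic follows from (\ref{clt}).
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bornemann, F. A. and Deuflhard, P. (1996). The cascadic multigrid method for elliptic problems. \emph{Numerische Mathematik} 75, 135--152.
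\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.
\item Chen, L., Dolado, J. J. and Gonzalo, J. (2021). Quantile factor models. \emph{Econometrica} 89, 875--910.
\item Chen, L., Dolado, J. J., Gonzalo, J. and Pan, H. (2025). Estimation of characteristics-based quantile factor models. Working paper, Universidad Carlos III de Madrid.
\item Chen, Q. (2022). Robust estimation of conditional factor models. arXiv:2204.00801.
\item Connor, G., Hagmann, M. and Linton, O. (2012). Efficient semiparametric estimation of the Fama--French model and extensions. \emph{Econometrica} 80, 713--754.
\item Fan, J., Liao, Y. and Wang, W. (2016). Projected principal component analysis in factor models. \emph{Annals of Statistics} 44, 219--254.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
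\item Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.
\item Ma, S., Linton, O. and Gao, J. (2017). Estimation in semiparametric quantile factor models. arXiv:1708.09507. Our comparisons refer to this version. A revised version appeared in \emph{Journal of Econometrics} 222 (2021), 295--323.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In \emph{Nonparametric and Semiparametric Methods in Econometrics and Statistics}. Cambridge University Press.
\item Robbins, H. and Monro, S. (1951). A stochastic approximation method. \emph{Annals of Mathematical Statistics} 22, 400--407.
\item Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
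\item Stone, C. J. (1985). Additive regression and other nonparametric models. \emph{Annals of Statistics} 13, 689--705.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.
\item Xu, R. and Fan, Q. (2025). Single-index quantile factor model with observed characteristics. arXiv:2506.19586.
\item Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
\end{list}

\end{document}
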